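# Iteration complexity of a conjugate gradient method with a restart direction on tame and highly smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li, Yang and Zhang proved that their conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the strong Wolfe line search, without a rate. We bound the number of iterations that the unchanged method needs to reach $\|g_k\|\le\varepsilon$. Let its parameter $\mu_1$ be positive, and let the steps satisfy the strong Wolfe conditions with $\sigma(1-\mu_2)<1/2$ or the standard ones with $\mu_2>1$. Let the objective be bounded below, with a Lipschitz gradient on a convex neighborhood of the initial level set. If the objective is tame (for example, semialgebraic), then $O(\varepsilon^{-2})$ iterations suffice. If instead the gradient is Hölder smooth of order $\nu\ge1$, the bound is $O(\varepsilon^{-2-2/\nu})$, and it is $O(\varepsilon^{-\max\{2,1+2/\nu\}})$ on a bounded level set. When the Armijo constant is below $1/2$, worst-case strong Wolfe steps attain all three exponents. An application to image restoration is included.

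**Keywords:** unconstrained optimization; conjugate gradient method; Wolfe line search; iteration complexity; tame function; image restoration

**Mathematics Subject Classification:** 65K10, 90C26, 90C60

## 1. Introduction

Consider the problem
$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$, and write $g_k=g(x_k)$. A conjugate gradient method (CGM) takes the steps
$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$
with $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. Given $0<\delta<\sigma<1$, the standard Wolfe line search asks for
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.3}$$
The strong Wolfe line search also asks for $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

For the Fletcher-Reeves parameter $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$ [1], Al-Baali [2] obtained $\liminf\|g_k\|=0$ from strong Wolfe steps with $\sigma<1/2$. Gilbert and Nocedal [3] extended this to $|\beta_k|\le\beta_k^{FR}$.

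In 2006, Wei, Yao and Liu [4] multiplied $\beta_k^{FR}$ by $1-\cos\angle(g_k,g_{k-1})$. The DPRP variant of Dai and Wen [5] has an extra term in the denominator, which gives convergence under (1.3).

In 2023, Li, Li, Yang and Zhang [6] combined these two devices with a restart. Their LLYZ method uses
$$\beta_k^{LLYZ}=\frac{\|g_k\|^2-\mu_1\frac{\|g_k\|}{\|g_{k-1}\|}g_k^Tg_{k-1}}{\|g_{k-1}\|^2+\mu_2|g_k^Td_{k-1}|},\tag{1.4}$$
$$d_k=\begin{cases}-g_k,&k=0,\\-g_k+\beta_k^{LLYZ}d_{k-1},&k\ge1,\ g_k^Tg_{k-1}\ge0,\\-g_k+\xi\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1},&k\ge1,\ g_k^Tg_{k-1}<0,\end{cases}\tag{1.5}$$
with $\mu_1\in[0,1]$, $\mu_2>0$ and $\xi\in(0,1)$. Their main result [6, Theorem 2.1] is $\liminf\|g_k\|=0$ for strong Wolfe steps, when $f$ is bounded below and $g$ is Lipschitz. Its proof uses $\sigma<1/2$ and gives no polynomial bound on
$$N(\varepsilon)=\min\{k:\|g_k\|\le\varepsilon\}.$$

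The natural benchmark is the order $\varepsilon^{-2}$ of steepest descent [7]. The CGMs of Chan-Renous-Legoubin and Royer [8], Neumaier et al. [9] and Mohammad et al. [10] reach it through restart tests that control the angle between $d_k$ and $-g_k$. The LLYZ method has no such test, and this angle can be arbitrarily close to $\pi/2$. For CGMs without restarts, Das Gupta et al. [11] proved rates under strong convexity and exact line search. Diao [12] showed that the Hestenes-Stiefel method can fail altogether on a $C^\infty$ function that is bounded below and has a Lipschitz gradient.

We analyze the LLYZ method without changing it. Suppose that $\mu_1>0$, that line search condition (W1) or (W2) below holds, that $f$ is bounded below, and that $g$ is Lipschitz on a convex neighborhood of the level set. We prove the following.

- If $f$ is tame, then $N(\varepsilon)=O(\varepsilon^{-2})$. Neither second derivatives nor a bounded level set are needed.
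- If $g$ is Hölder smooth of any real order $\nu\ge1$, then $N(\varepsilon)=O(\varepsilon^{-2-2/\nu})$. On a bounded level set, $N(\varepsilon)=O(\varepsilon^{-\max\{2,1+2/\nu\}})$.
- For $\delta<1/2$, these exponents are attained by admissible strong Wolfe steps. So on bounded level sets, a Lipschitz Hessian ($\nu=2$) is the least smoothness in this scale that guarantees the order $\varepsilon^{-2}$.

Sharpness refers to this method only. Other first-order methods are faster when the Hessian is Lipschitz [13].

The closest earlier argument is that of Gilbert and Nocedal [3]: short steps shrink the direction, and long directions turn slowly. We add a second mechanism. The direction avoids shrinking only while the gradient rotates by a large angle at every step. If those steps decrease $f$ very little, they lie close to a segment, and along a segment a tame or polynomial vector field can rotate only a bounded number of times.

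Section two contains the upper bounds, section three the matching examples, section four the application, and section five the conclusions.

## 2. LLYZ algorithm and iteration complexity

**Algorithm: LLYZ** [6]

**Step 0.** Choose $x_0$, the parameters and a tolerance $\varepsilon$. Put $k=0$.
**Step 1.** Return $x_k$ if $\|g_k\|\le\varepsilon$.
**Step 2.** Form $d_k$ from (1.4) and (1.5).
**Step 3.** Take any $\alpha_k>0$ accepted by the line search and apply (1.2).
**Step 4.** Increase $k$ by one and repeat from Step 1.

Asymptotic statements refer to an infinite run with tolerance zero. We assume one of two conditions:

**(W1)** the steps satisfy the standard Wolfe conditions, and $\mu_2>1$;

**(W2)** the steps satisfy the strong Wolfe conditions, and $\sigma(1-\mu_2)<1/2$.

Condition (W2) contains the range $\sigma<1/2$, and (W1) is the setting of the numerical tests in [6]. Put
$$a_k=\|g_k\|,\quad v_k=\frac{d_k}{a_k^2},\quad t_k=\|v_k\|,\quad h_k=\alpha_ka_k^2,\quad r_k=-g_k^Tv_k,$$
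with $v_{-1}=0$. For $k\ge1$, put $c_k=\cos\angle(g_k,g_{k-1})$ and $\tau_k=g_k^Tv_{k-1}$. The iteration becomes
$$x_{k+1}=x_k+h_kv_k,\qquad v_k=w_kv_{k-1}-z_k,\qquad 0\le w_k\le1,\quad\|z_k\|\le1/a_k.\tag{2.1}$$
Indeed, if $k\ge1$ and $c_k\ge0$, then
$$w_k=\frac{1-\mu_1c_k}{1+\mu_2|\tau_k|},\qquad z_k=\frac{g_k}{a_k^2}.\tag{2.2}$$
Otherwise $\|d_k\|\le a_k$, and we take $w_k=0$, $z_k=-v_k$.

The first lemma combines the induction of [2] with the denominator estimate of [5].

**Lemma 2.1.** There is $r>0$, depending only on $\sigma,\mu_2,\xi$, such that for all $k$
$$r\le r_k\le2,\qquad t_k^2\le w_k^2t_{k-1}^2+3/a_k^2.\tag{2.3}$$

**Proof.** Let $\psi(s)=s/(1+\mu_2s)$. Put $\omega=1/\mu_2$ under (W1) and $\omega=\psi(2\sigma)$ under (W2). In both cases $\omega<1$. We take $r=\min\{1-\xi,1-\omega\}$ and use induction.

**Case (i)** If $k=0$ or $c_k<0$, then $r_k=1$ or $r_k=1-\xi c_k^2$, and $t_k\le1/a_k$.

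**Case (ii)** Otherwise $r_k=1-w_k\tau_k$, and $|w_k\tau_k|\le\psi(|\tau_k|)\le\omega$. Under (W2), the last inequality uses $|\tau_k|\le\sigma r_{k-1}\le2\sigma$. Hence $r\le r_k\le2$. The second claim follows from $t_k^2=w_k^2t_{k-1}^2+(2r_k-1)/a_k^2$. □

**Remark 2.1.** If $\sigma(1-\mu_2)>1/2$, strong Wolfe steps can produce an ascent direction. Take $g_1\perp g_0$, and for $k\ge2$ take $g_k$ parallel to $g_{k-2}$. Then $c_k=0$. Since $g_{k-2}^Tv_{k-1}=-w_{k-1}r_{k-2}\ne0$, we can arrange $\tau_k=-\sigma r_{k-1}$, which gives $r_k=1+\psi(\sigma r_{k-1})$. The concave function $1+\psi(\sigma s)-s$ is positive at $s=1$ and $s=2$, so some $r_k$ exceeds $2$. The choice $\tau_{k+1}=\sigma r_k$ then gives $r_{k+1}<0$. With distinct iterates and sufficiently decreasing values, these finitely many data are interpolated by a smooth function of compact support.

We now state the hypotheses on $f$, which are those of [6].

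**Assumption:**

**(H1)** $\Delta=f(x_0)-\inf f$ is finite.

**(H2)** $g$ is $L$-Lipschitz on an open set $U$ containing $\Lambda=\{x:f(x)\le f(x_0)\}$.

We work in one of three settings, each of which fixes numbers $p,\nu,M$.

**(S1)** Nothing more is assumed. Here $p=\nu=1$ and $M=L$.

**(S2)** $U$ is convex and $g$ is *Hölder smooth of order* $\nu>1$. This means that, with $p=\lceil\nu\rceil$,
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le M\|x-y\|^{\nu+1-p}\qquad(x,y\in U)$$
in the operator norm.

**(S3)** $U$ is convex and $f$ is *tame*: on an open set containing $U$, it is definable in an o-minimal structure on the real field [14]. Here $\nu=1$, $M=0$, and $p$ is chosen below.

Tame functions include all semialgebraic functions and their compositions with $\exp$ and $\log$. In a definable family of sets, the number of connected components is uniformly bounded [14]. Apply this to the sets $\{s\in[0,1]:z^Tg(x+s(y-x))>0\}$, where $x,y\in U$ and $z\in R^n$. It yields an integer $p$ such that each function $s\mapsto z^Tg(x+s(y-x))$ changes sign at most $p-1$ times.

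Call a curve $P:[0,1]\to R^n$ *$p$-simple* if $z^TP$ changes sign at most $p-1$ times for every $z$. In (S2) and (S3), any $x,y\in U$ admit a $p$-simple curve with
$$\|g(x+s(y-x))-P(s)\|\le M\|y-x\|^\nu\qquad(0\le s\le1).\tag{2.4}$$
In (S2), take the Taylor polynomial of degree $p-1$ of $s\mapsto g(x+s(y-x))$. In (S3), take this curve itself.

The next lemma records the two estimates behind the Zoutendijk condition [15].

**Lemma 2.2.** Under (H2),
$$f(x_k)-f(x_{k+1})\ge\delta rh_k,\qquad h_kt_k^2\ge(1-\sigma)r/L.\tag{2.5}$$

**Proof.** The first inequality follows from (1.3) and (2.3). For the second, $(1-\sigma)r_k\le(g_{k+1}-g_k)^Tv_k\le Lh_kt_k^2$. □

We measure rotation by Crofton's averaging argument, as Milnor [16] did for total curvature.

**Lemma 2.3.** If $P$ is $p$-simple, $0\le\lambda_0\le\dots\le\lambda_m\le1$ and all $P(\lambda_j)\ne0$, then
$$\sum_{j=1}^m\angle\big(P(\lambda_{j-1}),P(\lambda_j)\big)\le(p-1)\pi.$$

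**Proof.** Let $z$ be a standard Gaussian vector. By rotational symmetry, $z^TP(\lambda_{j-1})$ and $z^TP(\lambda_j)$ have opposite signs with probability $\angle(P(\lambda_{j-1}),P(\lambda_j))/\pi$. At most $p-1$ of these events occur together. Take expectations. □

The following lemma is the main step.

**Lemma 2.4.** Assume (H2), one of (S1)–(S3), and $\mu_1>0$. Let $m=6p-5$. If $a_j\ge\varepsilon$ for $k\le j\le k+m$, then at least one of the following holds:

(a) $w_j\le1-\mu_1/2$ for some $k<j\le k+m$;

(b) $h_k+\dots+h_{k+m-1}>\varepsilon^2/(8mL)$;

(c) $M\|x_{k+m}-x_k\|^\nu>\varepsilon/8$.

**Proof.** Suppose that all three fail. Since (a) fails, (2.2) applies and gives
$$\angle(g_{j-1},g_j)>\pi/3\qquad(k<j\le k+m).\tag{2.6}$$

**Case (i)** In (S1) we have $m=1$, and (2.6) gives $\varepsilon<\|g_{k+1}-g_k\|\le L\|x_{k+1}-x_k\|$. So (c) holds, a contradiction.

**Case (ii)** Assume (S2) or (S3). For $k\le i<k+m$, iterating (2.1) gives
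$$v_i=W_iv_k+e_i,\qquad W_k=1,\quad W_i=w_{k+1}\cdots w_i\ge0,\quad\|e_i\|\le m/\varepsilon.$$
For $k\le j\le k+m$, define
$$\lambda_j=\frac{\sum_{i=k}^{j-1}h_iW_i}{\sum_{i=k}^{k+m-1}h_iW_i},\qquad y_j=x_k+\lambda_j(x_{k+m}-x_k)\in U.$$
The $\lambda_j$ increase from $0$ to $1$. In $x_j-y_j$ the multiples of $v_k$ cancel. Since (b) fails,
$$\|x_j-y_j\|=\Big\|\sum_{i=k}^{k+m-1}(\mathbf 1_{i<j}-\lambda_j)h_ie_i\Big\|\le\frac m\varepsilon\cdot\frac{\varepsilon^2}{8mL}=\frac\varepsilon{8L}.$$

Let $P$ be the curve in (2.4) for $x_k$ and $x_{k+m}$. By (H2) and the failure of (c), $\|g_j-P(\lambda_j)\|\le\varepsilon/4$. Thus $P(\lambda_j)\ne0$, and its angle with $g_j$ is at most $\arcsin(1/4)<\pi/12$. By (2.6), consecutive vectors $P(\lambda_j)$ make angles larger than $\pi/6$. These angles add up to more than $m\pi/6>(p-1)\pi$, contradicting Lemma 2.3. □

**Lemma 2.5.** Keep the assumptions on $f$ and $\mu_1$ from Lemma 2.4. Let $a_k\ge\varepsilon$ on $I=\{k_0,\dots,k_0+N-1\}$, and let
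$$H=\sum_{k\in I}h_k,\qquad S=\sum_{k\in I}h_kt_k,\qquad B\ge\varepsilon^2t_{k_0-1}^2+3N.$$
Then $\varepsilon^2t_k^2\le B$ on $I$, so that $S\le H\sqrt B/\varepsilon$. Moreover, with $C_1^2=2/((1-\sigma)r\mu_1)$,
$$N\le m+C_1m\frac{\sqrt{LHB}}\varepsilon+\frac{8m^2LH}{\varepsilon^2}+m\Big(\frac{8M}\varepsilon\Big)^{1/\nu}S.\tag{2.7}$$

**Proof.** Summing (2.3) gives, for $j\in I$,
$$t_j^2+\sum_{k=k_0}^j(1-w_k^2)t_{k-1}^2\le B/\varepsilon^2.$$
This proves the first claim.

Let $J$ be the set of $k\in I\setminus\{k_0\}$ with $w_k\le1-\mu_1/2$. The same inequality gives $\sum_{k\in J}t_{k-1}^2\le2B/(\mu_1\varepsilon^2)$. By (2.5) and the Cauchy-Schwarz inequality,
$$|J|\le\sqrt{\frac L{(1-\sigma)r}}\sum_{k\in J}\sqrt{h_{k-1}}\,t_{k-1}\le C_1\frac{\sqrt{LHB}}\varepsilon.$$

Apply Lemma 2.4 to the $\lfloor(N-1)/m\rfloor\ge N/m-1$ blocks in $I$ that start at $k_0,k_0+m,\dots$. At most $|J|$ blocks satisfy (a), and at most $8mLH/\varepsilon^2$ satisfy (b). Since $S$ is the length of the path, at most $(8M/\varepsilon)^{1/\nu}S$ satisfy (c). □

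We can now prove the main result.

**Theorem 2.1.** Assume (H1), (H2), one of (S1)–(S3), one of (W1) and (W2), and $\mu_1>0$. Let $D=\sup_k\|x_k-x_0\|$, which may be infinite. Then, for every $\varepsilon>0$,
$$N(\varepsilon)\le Cp^2\left[1+\frac{L\Delta}{\varepsilon^2}+\Big(\frac M\varepsilon\Big)^{2/\nu}\min\Big\{\frac{\Delta^2}{\varepsilon^2},\frac{D\Delta}\varepsilon\Big\}\right],\tag{2.8}$$
where $C$ depends only on $\delta,\sigma,\mu_1,\mu_2,\xi$. In particular, $N(\varepsilon)=O(\varepsilon^{-2})$ in (S3), and also in (S2) when $\nu\ge2$ and $D<\infty$.

**Proof.** Suppose that $a_k>\varepsilon$ for $0\le k<N$. Use Lemma 2.5 with $k_0=0$ and $B=3N$. Then $S\le H\sqrt{3N}/\varepsilon$, and (2.5) gives $H\le\Delta/(\delta r)$.

If $D<\infty$, there is a second bound on $S$. Summation by parts and (2.1) give
$$\begin{aligned}\sum_{k<N}h_kt_k^2&=v_{N-1}^T(x_N-x_0)+\sum_{k=1}^{N-1}(v_{k-1}-v_k)^T(x_k-x_0)\\&\le D\Big[t_{N-1}+\sum_{k=1}^{N-1}\Big((1-w_k)t_{k-1}+\frac1\varepsilon\Big)\Big]\le\frac{2DN}\varepsilon.\end{aligned}$$
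The last step uses $(1-w_k)t_{k-1}\le t_{k-1}-t_k+1/\varepsilon$ and $t_0\le1/\varepsilon$. By the Cauchy-Schwarz inequality, $S^2\le2HDN/\varepsilon$.

Thus (2.7) implies $N\le Y+X\sqrt N$, where
$$Y=m+\frac{8m^2LH}{\varepsilon^2},\qquad X=C_1m\frac{\sqrt{3LH}}\varepsilon+m\Big(\frac{8M}\varepsilon\Big)^{1/\nu}\min\Big\{\frac{\sqrt3H}\varepsilon,\sqrt{\frac{2HD}\varepsilon}\Big\}.$$
Hence $N\le2Y+X^2$. Since $m\le6p$ and $8^{1/\nu}\le8$, this gives (2.8). □

The same count yields rates for the function values under the Łojasiewicz inequality. For descent methods this inequality is usually combined with an angle-type condition [17], which is not available here.

**Theorem 2.2.** Under the hypotheses of Theorem 2.1, let $\Delta_k=f(x_k)-\lim_jf(x_j)$. Suppose that
$$\|g_k\|\ge\kappa\Delta_k^\theta\qquad(k\ge0)\tag{2.9}$$
for some $\kappa>0$ and $\theta\in[1/2,1)$, and that $\nu\ge2\theta$ or (S3) holds. If $\theta>1/2$, then $\Delta_k=O(k^{-1/(2\theta-1)})$. If $\theta=1/2$, then $x_k$ converges R-linearly to a stationary point.

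**Proof.** Let $I_i=\{k:2^{-i-1}\Delta_0<\Delta_k\le2^{-i}\Delta_0\}$, a finite and possibly empty interval. Let $N_i,H_i,S_i$ be its quantities from Lemma 2.5. On $I_i$ we have $a_k\ge\varepsilon_i:=\kappa(2^{-i-1}\Delta_0)^\theta$, and (2.5) gives $H_i=O(2^{-i})$.

Set $B_{-1}=0$ and $B_i=B_{i-1}/2+3N_i$. Since $\varepsilon_i^2\le\varepsilon_{i-1}^2/2$, induction shows that $B_i$ is admissible in Lemma 2.5 and that $\varepsilon_i^2t_k^2\le B_i$ at the last index $k$ of $I_0\cup\dots\cup I_i$.

Let $A_i=2^{i(2\theta-1)}$. Then $H_i/\varepsilon_i^2=O(A_i)$. Since $\nu\ge2\theta$ or $M=0$, also $(M/\varepsilon_i)^{1/\nu}H_i/\varepsilon_i=O(\sqrt{A_i})$. So (2.7) gives, with constants independent of $i$,
$$N_i\le C_2\big(A_i+\sqrt{A_iB_i}\big)\le B_i/12+C_3A_i.$$
Therefore $B_i\le\frac23B_{i-1}+4C_3A_i$, and by induction $3N_i\le B_i\le12C_3A_i$.

If $k\in I_i$, then $k<N_0+\dots+N_i$. For $\theta>1/2$ this gives $k=O(A_i)$, which is the stated rate. For $\theta=1/2$ it gives $k=O(i+1)$, while $S_i\le H_i\sqrt{B_i}/\varepsilon_i=O(2^{-i/2})$. Hence $x_k$ converges R-linearly, and its limit is stationary by Theorem 2.1. □

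**Remark 2.2.** Theorem 2.2 covers every real-analytic $f$ with bounded $\Lambda$. Setting (S2) holds on a ball with $\nu=2$. The Łojasiewicz inequality $\|g(x)\|\ge\kappa|f(x)-f(\bar x)|^\theta$ holds near each point $\bar x$, for some $\kappa>0$ and $\theta<1$ (see [17]). A finite cover of the cluster set of $\{x_k\}$ then gives (2.9).

**Remark 2.3.** Both theorems hold, with the same proofs, for the DPRP method [5] under (1.3), since there $w_k=(1-|c_k|)/(1+\mu|\tau_k|)$ with $\mu>1$.

For LLYZ with $\mu_1=0$ we claim no polynomial bound, but $\liminf\|g_k\|=0$ still holds under (H1), (H2) and (W1) or (W2). Otherwise (2.3) and (2.5) would bound the summable sequence $h_k$ below by a positive multiple of $1/(k+1)$.

## 3. Worst-case examples

In this section we show that the exponents in Theorem 2.1 are exact. As in [7, 18], we prescribe the iterates first and interpolate afterwards.

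Fix $\nu\ge1$, $p=\lceil\nu\rceil$, and parameters with $\sigma(1-\mu_2)<1/2$. Let $\|f\|_\nu$ be the sum of the supremum norms of $f,\nabla f,\dots,\nabla^pf$ and the $(\nu+1-p)$-Hölder constant of $\nabla^pf$. A bound on $\|f\|_\nu$ bounds $\Delta$, $L$ and $M$. Let $\varepsilon$ be small and $\ell=\varepsilon^{1/\nu}$. The symbols $\lesssim,\gtrsim,\approx$ hide positive constants independent of $\varepsilon$.

A *chain* is a finite list of triples $(x_k,f_k,g_k)$ with descent directions $d_k$. It must obey (1.2), obey (1.5) for $k\ge1$, and satisfy the strong Wolfe conditions with $f_k$ in place of $f(x_k)$. A point is *fresh* if $d_k=-(1-\xi)g_k$. Unless stated otherwise, we set $f_{k+1}=f_k+g_k^T(x_{k+1}-x_k)$. After a step of any length, two moves are then admissible:

**(O)** Choose $g_{k+1}\ne0$ orthogonal to $g_k$ and $v_k$. Then $v_{k+1}=v_k-g_{k+1}/a_{k+1}^2$.

**(R)** Choose $g_{k+1}=-\sigma g_k$. Then $x_{k+1}$ is fresh.

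Call a list of triples *compatible* if $|f_k|\lesssim1$, $\|g_k\|\lesssim\varepsilon$, and any two triples either come from one affine function or satisfy
$$\|x_j-x_k\|\gtrsim\ell,\qquad|f_j-f_k|\lesssim\|x_j-x_k\|^{1+\nu}.\tag{3.1}$$

**Lemma 3.1.** Let a chain of $N$ points in a fixed dimension start at a fresh point, with $a_k\approx\varepsilon$ and diameter $\lesssim1/\varepsilon$. Suppose that it becomes compatible after subtracting the values and gradients of a function $\Phi$ with $\|\Phi\|_\nu\lesssim1$. Then some $f$ with $\|f\|_\nu\lesssim1$ has a strong Wolfe LLYZ run whose first $N$ gradients have norm $\approx\varepsilon$. If the chain has diameter $\lesssim1$, we can also have $\operatorname{diam}\Lambda\lesssim1$.

**Proof.** We use Whitney's extension theorem [19, Chapter VI, Theorem 4]. Suppose that polynomials $A_x$ of degree at most $p$, indexed by the points of a closed set, satisfy
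$$|\partial^\iota A_x(x)|\le C_0,\qquad|\partial^\iota(A_x-A_y)(x)|\le C_0\|x-y\|^{1+\nu-|\iota|}\qquad(|\iota|\le p).$$
Then they are the Taylor polynomials of a function $F$ with $\|F\|_\nu\le C(n,\nu)C_0$.

The affine functions given by compatible triples satisfy these conditions, because (3.1) implies $\varepsilon\lesssim\|x_j-x_k\|^\nu$. Thus $F+\Phi$ interpolates the chain.

Let $R$ be the diameter of the chain plus one, and put
$$x_{-1}=x_0-Rg_0/a_0,\qquad g_{-1}=-g_0/\sigma,\qquad f_{-1}=f_0+Ra_0/\sigma.$$
The point $x_{-1}$ has distance at least $1$ from the chain, and $|f_{-1}|\lesssim1$. A cutoff in the ball of radius $1/2$ about $x_{-1}$ installs these data and keeps the norm $\lesssim1$. Started at $x_{-1}$, the algorithm enters the chain by move (R).

If the diameter is $\lesssim1$, add a smooth function that vanishes on a ball of radius $\lesssim1$ around all these points and equals a large constant outside the doubled ball. This confines $\Lambda$ to the doubled ball. □

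**Lemma 3.2.** In $R^4$ there are arbitrarily long chains, starting at a fresh point, with $(1-\xi)/2\le a_k\le1$ and
$$\|x_k\|^2=3(k+4),\qquad\|x_j-x_k\|\ge\tfrac13,\qquad|f_j-f_k|\le2\|x_j-x_k\|\quad(j\ne k).$$

**Proof.** Take a unit vector $u$, and let $g_0=-(1-\xi)u/2$, so that $v_0=2u$. Let $f_0=0$, and choose $x_0$ with $\|x_0\|^2=12$ and $x_0^Tu=1$. We use unit steps and moves (O) with unit gradients, so $t_k^2=k+4$. We maintain
$$\|x_k\|^2=3t_k^2,\qquad x_k^Tv_k=t_k.\tag{3.2}$$

Given (3.2), the point $x_{k+1}=x_k+v_k/t_k$ satisfies $\|x_{k+1}\|^2=3t_{k+1}^2$ and $x_{k+1}^Tv_k=2t_k$. It remains to find a unit vector $g_{k+1}\perp g_k,v_k$ with
$$x_{k+1}^Tg_{k+1}=2t_k-t_{k+1}\in[0,t_k].$$
Let $\Pi$ be the orthogonal projection onto $\{g_k,v_k\}^\perp$, a space of dimension at least two. Since $\Pi x_{k+1}=\Pi x_k$, it suffices to show that $\|\Pi x_k\|\ge t_k$. For $k=0$, we have $\|\Pi x_0\|^2=11$. For $k\ge1$, the vectors $g_k$ and $v_{k-1}/t_{k-1}$ form an orthonormal basis of $\operatorname{span}\{g_k,v_k\}$, so $\|\Pi x_k\|^2\ge3t_k^2-t_k^2-4\ge t_k^2$.

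Next,
$$0<f_k-f_{k+1}\le\frac1{t_k}\le\frac{2\sqrt3}{t_k+t_{k+1}}=2(\|x_{k+1}\|-\|x_k\|),$$
which gives the bound on the values. To prove the separation, let $j<k$.

**Case (i)** If $k-j\le t_j/2$, then $\|v_i-v_j\|\le t_j/2$ for $j\le i<k$. Each of these steps advances by at least $1/3$ in the direction of $v_j$.

**Case (ii)** Otherwise $t_k^2>t_j^2+t_j/2\ge(t_j+1/5)^2$, so $\|x_k\|-\|x_j\|\ge\sqrt3/5>1/3$. □

Multiply the points, gradients and values of Lemma 3.2 by $\ell$, $\varepsilon$ and $\varepsilon\ell$, respectively, and translate the first point to the origin. We call the resulting chain the *spiral*. It satisfies (3.1). With $K\ge1$ steps, it has diameter $\lesssim\ell\sqrt K$ and total decrease $\lesssim\varepsilon\ell\sqrt K$.

**Lemma 3.3.** Let $\delta<1/2$. There is $\gamma>1$, independent of $\varepsilon$, such that
$$F(x)=-\varepsilon x^{(1)}+\tfrac12(\gamma\varepsilon+x^{(2)})^2$$
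carries arbitrarily long chains from $x_0=0$, for any $d_0$ that is a positive multiple of $-g_0$. They have $f_k=F(x_k)$, $g_k=\nabla F(x_k)$ and $\gamma\varepsilon+x_k^{(2)}=(-1)^k\gamma\varepsilon$, and each step increases $x^{(1)}$ by $\approx\varepsilon$.

**Proof.** The gradients alternate between $\varepsilon(-1,\pm\gamma)$, so $c_k=c:=(1-\gamma^2)/(1+\gamma^2)<0$. By (1.5), the required step is $s_k=2\varepsilon(\eta,\mp\gamma)$, where $\eta=1$ for $k=0$ and $\eta=(1-\xi c)/(1+\xi c)$ afterwards. Therefore
$$\frac{f_k-f_{k+1}}{-g_k^Ts_k}=\frac\eta{\eta+\gamma^2},\qquad\frac{|g_{k+1}^Ts_k|}{|g_k^Ts_k|}=\frac{|\gamma^2-\eta|}{\eta+\gamma^2}.$$
As $\gamma\to1$, these ratios tend to $1/2>\delta$ and $0<\sigma$. □

We call this chain the *zigzag*. The next lemma repeats a chain $1/\varepsilon$ times inside a bounded set. The copies are placed on a Cantor-type set, an idea that goes back to Whitney [20].

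**Lemma 3.4.** Let a chain of $K$ steps in the closed unit ball of $R^4$ start at the fresh point $0$, with $a_k\approx\varepsilon$ and total decrease $\lesssim\varepsilon$. Suppose that it becomes compatible after subtracting a function $\Phi_0$ supported in $\{\|x\|<2\}$, where $\|\Phi_0\|_\nu\lesssim1$ and $|\Phi_0(x_k)|\lesssim\varepsilon$. Then, in dimension $\lceil2\nu\rceil+7$, some chain with at least $K/\varepsilon$ points and diameter $\lesssim1$ satisfies the hypotheses of Lemma 3.1.

**Proof.** *Positions of the copies.* Let $q=\lceil2\nu\rceil+2$ and $\rho=2^{q/(1+\nu)}\ge4$. Write an integer $j\ge0$ in base $2^q$, identify its digits $j_s$ with vertices of $\{0,1\}^q$, and put $\Psi(j)=\sum_s\rho^sj_s$.

If $s$ is the highest place at which $i$ and $j$ differ, then $\|\Psi(i)-\Psi(j)\|\ge\frac23\rho^s$ and $|i-j|<\rho^{(s+1)(1+\nu)}$. Hence $\|\Psi(i)-\Psi(j)\|\gtrsim|i-j|^{1/(1+\nu)}$. Also $\|\Psi(j)\|\lesssim j^{1/(1+\nu)}$.

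For $0\le j\le\lceil1/\varepsilon\rceil$, define
$$o_j=\big(\varepsilon^{1/(1+\nu)}\Psi(j),\ 2(j\bmod4)\big)\in R^{q+1}.$$
Then $\|o_j\|\lesssim1$ and $\|o_{j+1}-o_j\|\approx1$.

*Passing to the next copy.* We work in $R^4\oplus R^{q+1}$. Let $e=g_K/a_K$ and $T=(1-\xi)/(\sigma a_K)\approx1/\varepsilon$. Choose an orthogonal map $Q$ of $R^4$ with $Q^2=-I$ and $Qg_0\perp e$. To obtain it, take a unit vector $u\perp g_0,e$ and rotate by $\pi/2$ both in $\operatorname{span}\{g_0,u\}$ and in its orthogonal complement.

For $b\in R^{q+1}$ with $\|b\|\approx1$, append four points to the chain:

| Point | Gradient | Move | New vector $v$ |
|---|---|---|---|
| $y_1=x_K+4v_K/t_K$ | $-\sigma g_K$ | (R) | $Te$ |
| $y_2=y_1+e/2$ | $-b/(T\lVert b\rVert^2)$ | (O) | $T(e+b)$ |
| $y_3=y_2+\ell(e+b)$ | $-Qg_0/\sigma$ | (O) | $\bar v=T(e+b)+\sigma Qg_0/a_0^2$ |
| $y_4=y_3+\bar v/T$ | $Qg_0$ | (R) | $Qv_0$ |

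These steps have length $\lesssim1$ and gradients of norm $\approx\varepsilon$, so the total decrease remains $\lesssim\varepsilon$. Moreover, $y_4=(Z,(1+\ell)b)$, where $\|Z\|\lesssim1$ and $Z$ does not depend on $b$.

For $0\le j<\lceil1/\varepsilon\rceil$, form copy $j$ by taking $b=(o_{j+1}-o_j)/(1+\ell)$ and applying the isometry
$$(x,x')\mapsto(Z_j+Q^jx,\ o_j+x'),\qquad Z_j=\sum_{i<j}Q^iZ.$$
The point $y_4$ of copy $j$, with its gradient and direction, is the first point of copy $j+1$, and we count it there. After shifting the values, the copies form one chain, whose values are $\lesssim1$ in modulus. Since $Q^2=-I$, the pair $(Z_j,Q^j)$ has period four. Hence the diameter is $\lesssim1$.

*Compatibility.* Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. With $\zeta$ the last coordinate of $x'$, put
$$\Phi(x,x')=\sum_{i=0}^3\chi(\zeta-2i)\,\Phi_0\big(Q^{-i}(x-Z_i)\big).$$
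Near the points of copy $j$, this is the transported $\Phi_0$, and it vanishes near $y_1,y_2,y_3$. Subtract $\Phi$ and consider two points of the chain.

**Case (i)** The points lie in the same copy. Pairs from the original chain are compatible by assumption. The points $y_2,y_3$ have distance at least $\ell$, and their values differ by $\ell/T\approx\ell^{1+\nu}$. Every other pair has distance at least $1/2$.

**Case (ii)** The points lie in copies $i\ne j$. Their values differ by $\lesssim\varepsilon|i-j|$. Their second components lie within $O(\ell)$ of $o_i$ and $o_j$, and $\ell=o(\varepsilon^{1/(1+\nu)})$. So their distance is $\gtrsim(\varepsilon|i-j|)^{1/(1+\nu)}$, and (3.1) holds. □

**Theorem 3.1.** Fix $\nu\ge1$ and parameters with $\sigma(1-\mu_2)<1/2$. For every sufficiently small $\varepsilon$, each of the following is realized by some function $f$ and some strong Wolfe run of the LLYZ algorithm.

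(a) $n=4$, $\|f\|_\nu\lesssim1$ and $N(\varepsilon)\gtrsim\varepsilon^{-2-2/\nu}$.

(b) $n=\lceil2\nu\rceil+7$, $\|f\|_\nu\lesssim1$, $\operatorname{diam}\Lambda\lesssim1$ and $N(\varepsilon)\gtrsim\varepsilon^{-\max\{2,1+2/\nu\}}$, provided that $\nu\le2$ or $\delta<1/2$.

(c) $n=2$, $f$ is semialgebraic with $L=1$, $\Delta\le2$ and $p=3$ in (S3), and $N(\varepsilon)\gtrsim\varepsilon^{-2}$, provided that $\delta<1/2$.

**Proof.** It suffices to obtain gradients of norm $\approx\varepsilon$, since $\varepsilon$ may be multiplied by a constant.

(a) Apply Lemma 3.1, with $\Phi=0$, to the spiral with $K=\lfloor(\varepsilon\ell)^{-2}\rfloor$ steps.

(b) If $\nu\le2$, the first $K\approx\ell^{-2}$ steps of the spiral stay in the unit ball and decrease the value by $\lesssim\varepsilon$. Apply Lemma 3.4 with $\Phi_0=0$, and then Lemma 3.1.

If $\nu>2$, embed the zigzag in $R^4$. Its first $K\approx1/\varepsilon$ steps stay in the unit ball and decrease the value by $\lesssim\varepsilon$. Let $\Phi_0$ be $\frac12(\gamma\varepsilon+x^{(2)})^2$ times a fixed cutoff that is supported in $\{\|x\|<2\}$ and equals $1$ near the closed unit ball. After subtracting $\Phi_0$, all triples come from the affine function $-\varepsilon x^{(1)}$. Apply Lemmas 3.4 and 3.1 again.

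(c) Take $f=F+\frac12\max\{0,x^{(1)}-1/\varepsilon\}^2$, with $F$ from Lemma 3.3. Then $L=1$ and $\Delta=1+(1+\gamma^2)\varepsilon^2/2$. Along any segment the gradient is continuous and has at most two affine pieces, so $p=3$ is admissible. The zigzag takes $\approx\varepsilon^{-2}$ steps to reach $x^{(1)}=1/\varepsilon$. □

## 4. Image restoration problems

In [6], the LLYZ algorithm is used in the second phase of the impulse noise removal scheme of [21]. Let $\mathcal N$ be the set of noisy pixels of a rectangular image, $V_i$ the set of horizontal and vertical neighbors of pixel $i$, and $y_j$ the observed values. The objective is
$$f(u)=\sum_{i\in\mathcal N}\Big(2\sum_{j\in V_i\setminus\mathcal N}\varphi(u_i-y_j)+\sum_{j\in V_i\cap\mathcal N}\varphi(u_i-u_j)\Big).\tag{4.1}$$

**Corollary 4.1.** Apply the LLYZ algorithm to (4.1), with $\mu_1>0$ and under (W1) or (W2).

(a) If $\varphi\ge0$ is tame and $\varphi'$ is Lipschitz, then $N(\varepsilon)=O(\varepsilon^{-2})$.

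(b) If $\varphi(s)=\sqrt{s^2+\alpha}$ with $\alpha>0$, as in [6], and some pixel lies outside $\mathcal N$, then the iterates converge R-linearly to the unique minimizer.

**Proof.** (a) The function $f$ is nonnegative and tame, and its gradient is globally Lipschitz. Theorem 2.1 applies in setting (S3).

(b) Every noisy pixel is joined by a path of neighbors to a pixel outside $\mathcal N$. Since $\varphi(s)\ge|s|$, the level set $\Lambda$ is therefore compact.

Since $\varphi''>0$, the form $z^T\nabla^2f(u)z$ is a combination with positive weights of the terms $(z_i-z_j)^2$ for neighboring noisy pixels and $z_i^2$ for noisy pixels with a neighbor outside $\mathcal N$. The same paths show that it is positive definite. Thus $f$ is strongly convex on the compact convex set $\Lambda$, and (2.9) holds with $\theta=1/2$. Apply Theorem 2.2. □

Part (a) covers the Huber function, which is not twice differentiable. It also covers the nonconvex potential $s^2/(\alpha+s^2)$, for which level sets can be unbounded.

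## 5. Conclusions

For $\mu_1>0$, we have replaced the qualitative convergence theorem of [6] by explicit iteration bounds, under the wider line search conditions (W1) and (W2). When $f$ is bounded below and $g$ is Lipschitz on a convex neighborhood of the level set, the method reaches the order $\varepsilon^{-2}$ without an angle test in two cases: $f$ is tame, or $f$ has a Lipschitz Hessian and a bounded level set.

For $\delta<1/2$, the exponents are exact at every order of smoothness. In particular, no finite order of smoothness alone guarantees $O(\varepsilon^{-2})$ without a bound on the level set.

The lower bounds concern the worst admissible Wolfe steps, and a particular line search routine may do better. We have not treated the borderline $\sigma(1-\mu_2)=1/2$, and we do not know whether bounded iterates converge for every real-analytic objective.
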